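\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\avg}{\textsf{Average-Menus}}
\newcommand{\boxedtext}[1]{\par\medskip\noindent
  \fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}\par\medskip}

\title{Optimal Dynamic Pricing for Matching Markets\\ by Averaging VCG Menus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unit-demand buyers with known valuations visit a seller one at a time, in an
unknown order, and break ties as they please. Cohen-Addad, Eden, Feldman and Fiat
proved that the seller can still guarantee optimal social welfare by updating
item prices between visits, and that the prices can be computed in polynomial
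time. We give a short proof of this theorem with an explicit formula for the
prices: average the VCG menus of the remaining buyers, and add a small surcharge.
The surcharge can be dropped if buyers never take more than one item. The proof
consists of one exchange between two matchings, followed by an average. It uses
no linear programming duality, shortest paths or equilibrium existence theorem.
\end{abstract}

\section{Introduction}

A seller who knows which buyer is at the door has a classical way to protect
social welfare. He charges her, for each item, the welfare that the other buyers
would lose without that item. This price list is her \emph{VCG menu}
\cite{Vickrey,Clarke,Groves}, and each of her favorite entries on it is part of
an optimal allocation. Different buyers, however, have different menus.

Consider two items, $x$ and $y$, and three unit-demand buyers. Ann wants only
$x$ and values it at $6$, Ben values either item at $3$, and Cal wants only $y$
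and values it at $3$. The optimal welfare is $9$. Ann's menu prices $(x,y)$ at
$(3,3)$, while the menus of Ben and Cal are both $(6,3)$. Neither list is safe
when the next buyer is unknown. At $(3,3)$, Ben may come first and take $x$. At
$(6,3)$, Ann may come first and leave with nothing. Either way the welfare is at
most $6$.

Now post the \emph{average} of the three menus, $(5,3)$. If Ann comes first, she
takes $x$. If Ben or Cal comes first, he takes $y$ or nothing. In every case a
welfare of $9$ is still within reach.

We show that averaging works in every matching market. This gives a new proof of
the main result of Cohen-Addad, Eden, Feldman and Fiat \cite{CEFF}.

\medskip
\noindent\textbf{Main Theorem} (\cite{CEFF})\textbf{:}
\emph{Every market of unit-demand buyers with known valuations has a dynamic item
pricing scheme that attains the optimal social welfare, whatever the order of
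arrival and however the buyers break ties. The prices are computed by a
combinatorial algorithm in polynomial time.}
\medskip

The reason is as follows. Call a buyer's choice of one item, or of nothing,
\emph{legal} if it is part of an optimal allocation. On her own menu, she
strictly prefers legal choices to illegal ones. An exchange argument shows that
on everybody else's menu she still weakly prefers them. Hence she strictly
prefers them on the average menu.

\subsection{Related Work}

The original proof \cite{CEFF} builds a weighted digraph on the items from an
optimal matching. It deletes the edges on cycles of weight zero, perturbs the
other weights, takes prices from shortest paths, and verifies three families of
inequalities. A footnote there credits a reviewer with the remark that LP duality
also gives the theorem.

The simplest earlier proof that we know is the dual proof of B\'erczi,
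B\'erczi-Kov\'acs and Sz\"ogi \cite[Lemma~6 and Theorem~10]{BBS}. Their prices
come from a strictly complementary optimal dual solution, and the work lies in
producing one. They start from Egerv\'ary's min--max theorem and complementary
slackness, and then perturb the weights in two phases, first edge by edge and
then vertex by vertex. (Another algorithm that makes an optimal dual solution
strictly complementary appears in \cite{DS}.) In our proof, a formula and
Lemma~\ref{lem:exchange} replace the min--max theorem and both phases. The only
outside result we use is that maximum weight bipartite matching has a
combinatorial polynomial-time algorithm \cite{Kuhn,Munkres}, and we use it only
for the running time. We do not claim a faster algorithm.

Our ingredients have precedents. The averaging step is borrowed from max algebra.
Sergeev, Schneider and Butkovi\v{c} \cite[Theorem~3.3]{SSB} combine all the
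columns of a matrix of optimal path weights, so that an inequality that is weak
for every column and strict for one becomes strict. They also apply this to the
assignment problem. We use VCG menus in the role of the columns, which removes
the digraph and treats buying nothing like any other choice.
Lemma~\ref{lem:exchange} is in the spirit of Shapley's inequalities for the
assignment problem \cite{Shapley}, and its proof uses the standard splitting of a
bipartite graph of maximum degree two into two matchings. Connections between
equilibrium prices and the market with one buyer removed appear in
\cite{Leonard,AJM}. Finally, the induction in Theorem~\ref{thm:good} is that of
\cite{CEFF}, and we follow Berger, Eden and Feldman \cite{BEF} in its formulation
and in the term ``legal''. Our contribution is the price formula and its direct
verification.

\subsection{Paper Structure}

Section~\ref{sec:model} fixes the model and notation. Section~\ref{sec:scheme}
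gives the pricing scheme and proves the Main Theorem.

\section{Model and Preliminaries}\label{sec:model}

A matching market has a set $N$ of $n$ buyers and a set $I$ of $m$ items. Buyer
$i$ has a value $v_i(b)\ge 0$ for each item $b$, and values a set $S$ of items at
$v_i(S)=\max_{b\in S}v_i(b)$, with $v_i(\emptyset)=0$. The seller knows all the
values. In statements about running time they are rational. Under prices
$p:I\to\mathbb{R}_{\ge0}$, the utility of $S$ to buyer $i$ is
$u_i(S)=v_i(S)-\sum_{b\in S}p(b)$.

\medskip
\noindent\textbf{Dynamic item pricing.} The following steps are repeated until
no buyer remains.
\begin{enumerate}
\item The seller prices the unsold items. He knows which buyers remain, but not
who is next.
\item An arbitrary remaining buyer arrives, buys an arbitrary utility-maximizing
set of unsold items, and leaves.
\end{enumerate}
The \emph{social welfare} is the sum of the buyers' values for their sets.

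\medskip
\noindent\textbf{Options and matchings.} An \emph{option} is either a single item
or $\emptyset$. A \emph{matching} gives each buyer one option and uses no item
twice. We view it as a bipartite graph with an edge $(i,b)$ of weight $v_i(b)$
whenever buyer $i$ gets option $b$. Each edge of the form $(i,\emptyset)$ ends in
a new vertex of its own. Since a set is worth only as much as its best item, the
optimal social welfare $\OPT$ is the maximum weight of a matching.

For a buyer $i$ and an option $b$, let
\[
W_i(b)=\text{the optimal welfare of the market with buyer $i$ and option $b$
removed,}
\]
where removing $\emptyset$ removes no item. The best matching that contains
$(i,b)$ has weight $v_i(b)+W_i(b)$, so the \emph{loss} from giving $b$ to $i$ is
\[
\ell_i(b)=\OPT-v_i(b)-W_i(b)\ \ge\ 0 .
\]
Option $b$ is \emph{legal} for $i$ if $\ell_i(b)=0$. Every buyer has a legal
option, namely the one she gets in an optimal matching.

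\section{Optimal Dynamic Prices for Matching Markets}\label{sec:scheme}

Before each arrival, the seller runs \avg{} (Figure~\ref{fig:alg}) on the
remaining buyers and items. All notation, including $N$, $I$, $n$ and $\OPT$,
refers to this remaining market. The VCG menu of buyer $k$ charges
$W_k(\emptyset)-W_k(b)\ge 0$ for option $b$.

\begin{figure}[ht]
\boxedtext{\avg\\
\textbf{Input:} A matching market with $n\ge1$ buyers.\\
\textbf{Output:} A positive price for each item.
\begin{enumerate}
\item Compute $\OPT$, and $W_k(b)$ for every buyer $k$ and option $b$.
\item Let $\delta$ be the smallest positive loss divided by $n+1$. If no loss is
positive, let $\delta=1$.
\item Price each item $b$ at
\[
p(b)=\delta+\frac1n\sum_{k\in N}\bigl(W_k(\emptyset)-W_k(b)\bigr).
\]
\end{enumerate}}
\caption{The prices for one round.}\label{fig:alg}
\end{figure}

A round consists of $n(m+1)+1$ maximum weight bipartite matching computations on
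the input values, followed by the arithmetic shown. With the Hungarian method
\cite{Kuhn,Munkres}, the scheme is therefore combinatorial and runs in polynomial
time.

\boxedtext{\textbf{[Running example]} For Ann, Ben and Cal, the average menu is
$(5,3)$ and the smallest positive loss is $3$. Thus $\delta=3/4$, and the prices
are $(5.75,\,3.75)$. Suppose that Ben comes first. He buys nothing, so it is now
essential that Cal buy $y$. In the remaining market Ann's menu is $(0,3)$, Cal's
is $(6,0)$, and $\delta=1$. The new prices are $(4,\,2.5)$, at which Ann would
buy $x$ and Cal would buy $y$.}

We need just one property of the prices.

\begin{defn}
Prices are \emph{good} if, for every buyer, every utility-maximizing set is a
legal option for her.
\end{defn}

\begin{thm}\label{thm:good}
A scheme that posts good prices in every round attains the optimal social
welfare.
\end{thm}

\begin{proof}
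When buyer $i$ leaves with a legal option $b$, the welfare collected so far rises
by $v_i(b)$, and the optimum of the remaining market falls from $\OPT$ to
$W_i(b)=\OPT-v_i(b)$. So the sum of these two quantities never changes. At the
start it is the optimum of the whole market, and at the end it is the welfare
collected.
\end{proof}

We now prove that the prices of \avg{} are good. The first lemma says that a
legal option is a best choice on the menu of \emph{every} buyer.

\begin{lem}\label{lem:exchange}
If option $a$ is legal for buyer $i$, then for every buyer $k$ and every option
$b$,
\[
v_i(b)+W_k(b)\ \le\ v_i(a)+W_k(a).
\]
\end{lem}

\begin{proof}
Superimpose a best matching that contains $(i,a)$ and a best matching that
contains $(k,b)$, keeping both copies of any shared edge. Replace the two edges
$(i,a),(k,b)$ by $(i,b),(k,a)$. No degree changes, so the result is a bipartite
multigraph in which each buyer has degree two and each other vertex has degree at
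most two. Its components are paths and even cycles, and coloring their edges
alternately splits it into two matchings.

The matching that receives the new edge $(k,a)$ weighs at most $v_k(a)+W_k(a)$.
The other weighs at most $\OPT$, which equals $v_i(a)+W_i(a)$ because $a$ is
legal for $i$. The total weight therefore satisfies
\[
W_i(a)+W_k(b)+v_i(b)+v_k(a)\ \le\ v_k(a)+W_k(a)+v_i(a)+W_i(a).
\]
Cancel $W_i(a)+v_k(a)$ from both sides.
\end{proof}

\begin{lem}\label{lem:good}
The prices of \avg{} are good.
\end{lem}

\begin{proof}
Fix a buyer $i$. All prices are positive, so a set of two or more items gives her
less utility than its best item alone. It remains to rule out an illegal option
$b$. Let $a$ be a legal option for $i$. The surcharge costs her at most $\delta$
on $a$ and at least $0$ on $b$, so
\begin{equation}\label{eq:avg}
u_i(a)-u_i(b)\ \ge\ \frac1n\sum_{k\in N}
\Bigl[\bigl(v_i(a)+W_k(a)\bigr)-\bigl(v_i(b)+W_k(b)\bigr)\Bigr]-\delta .
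\end{equation}
Every term of the sum is nonnegative by Lemma~\ref{lem:exchange}, and the term
$k=i$ equals $\ell_i(b)>0$. Since $\delta\le \ell_i(b)/(n+1)$, we get
$u_i(a)-u_i(b)\ge \ell_i(b)/n-\delta>0$. Thus $b$ does not maximize her utility.
\end{proof}

Theorem~\ref{thm:good} and Lemma~\ref{lem:good}, with the running time noted
above, prove the Main Theorem.

\begin{rem}
The only purpose of the surcharge is to stop a buyer from carrying off extra
items that cost nothing. If each buyer takes at most one item, as in the
unit-demand proofs of \cite{CEFF,BBS}, then the argument from \eqref{eq:avg}
applies with $\delta=0$. In that case the plain average of the VCG menus is
already an optimal dynamic pricing.
\end{rem}

\end{document}
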